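# Inexact Gradient Methods: A Four-Step Proof of the Error Bound

Claude

*Autonomous unpublished manuscript*

# Contents

1. Introduction
2. Approximating the upper level gradient
3. Estimating the error in the upper level gradient
4. Tightness of the error bound
5. Conclusion

# 1 Introduction

Let $u^\star\in\mathbb R^n$ be a ground truth and $E(u;\theta)$ a variational model with parameter $\theta\in\Theta\subseteq\mathbb R^p$. Learning $\theta$ means solving

$$\min_{\theta\in\Theta}\ L_{u^\star}(\hat u(\theta))=\tfrac12\|\hat u(\theta)-u^\star\|^2\qquad\text{subject to}\qquad \hat u(\theta)=\arg\min_{u}E(u;\theta).\tag{1}$$

Evaluating the upper level gradient requires the minimiser $\hat u$ and the solution of a linear system, and iterative solvers deliver both only approximately. The main result of Pawley (2021, Lemma 3.1) is a computable *a posteriori* bound on the resulting error. This note gives a simpler proof of that bound, with the same hypotheses and constants.

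There are two ways to approach such a bound. The usual one is a perturbation analysis of the linear system. Pedregosa (2016) compares the solutions of the exact and perturbed systems to obtain an asymptotic estimate. Pawley (2021), the closest earlier work, splits the gradient error in two, separately estimates the error in the solution of the linear system, and substitutes back. The same splitting appears in recent work (Bohne et al. 2026, Appendix A.5). Ehrhardt and Roberts (2023, Theorem 9) prove a related computable bound for general smooth losses, using four lemmas that include the Lipschitz continuity of the inverse Hessian.

The second approach, taken here, never estimates the solution of the linear system. We write down the one-line argument that the direct and adjoint formulae for a gradient agree, and insert the computed quantities into it. Each equality then fails by an amount that can be read off from a single hypothesis. The duality argument is classical (see Giles and Pierce 2000), and so is the idea of expressing an output error through a weighted residual (see Giles, Pierce, and Süli 2004). Ablin, Peyré, and Moreau (2020) make related use of the equation for the Jacobian of the minimiser. The contribution here is the observation that the duality argument itself already proves Pawley's bound.

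Section 2 fixes the notation, and Section 3 contains the entire proof. Section 4, which the proof does not use, shows that the bound is attained and compares the two approaches on an example. Section 5 concludes.

# 2 Approximating the upper level gradient

Vectors carry the Euclidean norm and matrices the induced norm. The objective $E$ is twice continuously differentiable and strongly convex in $u$, so its Hessian in $u$ is invertible. We fix $\theta$, suppress it in the notation, and write

$$\Phi=-D_{\theta,u}E(\hat u)\in\mathbb R^{p\times n},\qquad H=D_u^2E(\hat u),\qquad b=\hat u-u^\star.$$

Differentiating the optimality condition $D_uE(\hat u(\theta);\theta)=0$ gives $(D_\theta\hat u)^\top H=\Phi$. By the chain rule, the exact upper level gradient is therefore $\Phi H^{-1}b$.

Let $\tilde u$ be an approximate minimiser, and define $\tilde\Phi$, $\tilde H$ and $\tilde b$ by the same formulae with $\tilde u$ in place of $\hat u$. Let $\tilde w$ be an approximate solution of the linear system with matrix $\tilde H$ and right-hand side $\tilde b$. The pair $(\tilde u,\tilde w)$ has *accuracy* $\boldsymbol\delta=(\delta_1,\delta_2)$ if

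$$\|\hat u-\tilde u\|\le\delta_1,\qquad\|\tilde b-\tilde H\tilde w\|\le\delta_2.\tag{2}$$

The inexact gradient is $\tilde\Phi\tilde w$, and its error is

$$e_{\boldsymbol\delta}=\Phi H^{-1}b-\tilde\Phi\tilde w.$$

# 3 Estimating the error in the upper level gradient

**Lemma 3.1** (Pawley 2021)**.** *For every $\boldsymbol\delta$ and every pair $(\tilde u,\tilde w)$ of accuracy $\boldsymbol\delta$,*

$$\|e_{\boldsymbol\delta}\|\le\|H^{-1}\|\left(\|\Phi-\tilde\Phi\|+\|\tilde\Phi\|\right)\left(\delta_1+\delta_2+\|H-\tilde H\|\|\tilde w\|\right)+\|\Phi-\tilde\Phi\|\|\tilde w\|.\tag{3}$$

*If, moreover, $D_{\theta,u}E$ and $D_u^2E$ are Lipschitz in $u$ with constants $M_\Phi$ and $M_H$, and $\|H^{-1}\|\le C_H$, then*

$$\|e_{\boldsymbol\delta}\|\le C_H\left(M_\Phi\delta_1+\|\tilde\Phi\|\right)\left(\delta_1+\delta_2+M_H\delta_1\|\tilde w\|\right)+M_\Phi\delta_1\|\tilde w\|.\tag{4}$$

*Proof.* Put $S=\Phi H^{-1}$ and pass from the exact gradient to the inexact one, changing one factor at a time:

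$$Sb\ \longrightarrow\ S\tilde b\ \longrightarrow\ S\tilde H\tilde w\ \longrightarrow\ SH\tilde w=\Phi\tilde w\ \longrightarrow\ \tilde\Phi\tilde w.\tag{5}$$

Adding the lengths of the four steps, and using (2) and $b-\tilde b=\hat u-\tilde u$, gives

$$\|e_{\boldsymbol\delta}\|\le\|S\|\delta_1+\|S\|\delta_2+\|S\|\|H-\tilde H\|\|\tilde w\|+\|\Phi-\tilde\Phi\|\|\tilde w\|.\tag{6}$$

This implies (3), since $\|S\|\le\|H^{-1}\|(\|\Phi-\tilde\Phi\|+\|\tilde\Phi\|)$. The further hypotheses give $\|H^{-1}\|\le C_H$, $\|\Phi-\tilde\Phi\|\le M_\Phi\delta_1$ and $\|H-\tilde H\|\le M_H\delta_1$, and hence (4). $\square$

The matrix $S$ is the sensitivity $(D_\theta\hat u)^\top$ of the reconstruction to the parameter. It does not appear in (3) or (4), so it never has to be computed. When both solves are exact, (5) collapses to the classical duality $Sb=SHw=\Phi w$, where $w=H^{-1}b$.

Most of Pawley's proof is a six-line auxiliary estimate of $\|w-\tilde w\|$. In the proof above, neither that estimate nor the vector $w$ occurs. Nor does the proof need $\tilde H^{-1}$ or a perturbation bound for matrix inverses, both of which Ehrhardt and Roberts use. The only algebraic fact used is $SH=\Phi$.

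# 4 Tightness of the error bound

## 4.1 A problem attaining the bound

Pawley (2021, Section 5.2) found (4) to be pessimistic by several orders of magnitude on a TV problem. Nevertheless, no smaller bound in terms of the same seven quantities holds in general.

**Lemma 4.1.** *Let $\delta_1,\delta_2,C_H>0$ and $M_\Phi,M_H,\varphi,\omega\ge0$. There is a problem (1) with $n=p=1$ that satisfies the hypotheses of Lemma 3.1 at $\theta=0$ with these constants, and a pair of accuracy $\boldsymbol\delta$ with $\|\tilde\Phi\|=\varphi$ and $\|\tilde w\|=\omega$, for which (3) and (4) are equalities.*

*Proof.* Set $h=1/C_H$. Define $f$ by $f(0)=f'(0)=0$ and $f''(u)=h+M_H\min\{|u|,\delta_1\}$, and let

$$E(u;\theta)=f(u)-\theta\left(\varphi u+\tfrac12M_\Phi(u+\delta_1)^2\right),\qquad\Theta=\{\theta:M_\Phi|\theta|<h/2\}.$$

The Hessian $f''(u)-\theta M_\Phi$ is $M_H$-Lipschitz in $u$ and lies between $h/2$ and $3h/2+M_H\delta_1$. In particular, $E(\cdot\,;\theta)$ is strongly convex with a Lipschitz gradient. The function $-D_{\theta,u}E=\varphi+M_\Phi(u+\delta_1)$ is $M_\Phi$-Lipschitz in $u$.

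At $\theta=0$ the minimiser is $\hat u=0$. Choosing $\tilde u=-\delta_1$ gives

$$H=h,\qquad\tilde H=h+M_H\delta_1,\qquad\Phi=\varphi+M_\Phi\delta_1,\qquad\tilde\Phi=\varphi.$$

Take $\tilde w=\omega$ and $u^\star=-\delta_1-\delta_2-\tilde H\omega$. Then $\tilde b-\tilde H\tilde w=\delta_2$, so (2) holds, and

$$\begin{aligned}e_{\boldsymbol\delta}&=C_H(\varphi+M_\Phi\delta_1)(\delta_1+\delta_2+M_H\delta_1\omega+h\omega)-\varphi\omega\\&=C_H(\varphi+M_\Phi\delta_1)(\delta_1+\delta_2+M_H\delta_1\omega)+M_\Phi\delta_1\omega.\end{aligned}$$

This is the right-hand side of both (3) and (4). $\square$

## 4.2 The effect of bypassing the linear system

On particular problems, (6) can be far smaller than any bound that passes through $\|\Phi\|\|w-\tilde w\|$, as the original proof does. For $0<\varepsilon\le1$, consider

$$E(u;\theta)=\tfrac12(u_1-\theta)^2+\tfrac\varepsilon2u_2^2.$$

Here $H=\tilde H=\operatorname{diag}(1,\varepsilon)$ and $\Phi=\tilde\Phi=S=(1,0)$. Thus (6) reads $\|e_{\boldsymbol\delta}\|\le\delta_1+\delta_2$, whatever the value of $\varepsilon$.

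Now let $v=(0,1)^\top$, $\tilde u=\hat u-\delta_1v$ and $\tilde w=H^{-1}(\tilde b-\delta_2v)$. This pair has accuracy $\boldsymbol\delta$, yet

$$\|\Phi\|\|w-\tilde w\|=(\delta_1+\delta_2)/\varepsilon.$$

So the path (5) stays short even when $\tilde w$ is arbitrarily far from $w$. In particular, it does not contain a disguised estimate of $\|w-\tilde w\|$.

# 5 Conclusion

## 5.1 Conclusion

Both parts of Pawley's bound follow by measuring the path (5). The original proof is also elementary, and it accounts for the same four perturbations, none of which can be dropped by Lemma 4.1. The simplification is that its central stage, the error analysis of the linear system, is unnecessary. Omitting that stage also gives the sharper estimate (6).

## 5.2 Future work

By Lemma 4.1, a tighter computable bound must use more information about the problem. One candidate is a direct upper bound on $\|S\|$, which by (6) may replace the factor $C_H(M_\Phi\delta_1+\|\tilde\Phi\|)$ in (4). We have not examined how much this would gain for TV regularisation.
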